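# The Worst-Case Value of Federation for Forecasting Unbounded Bursts with Linear Filters

Claude

*Autonomous unpublished manuscript*

***Abstract*—Personalized federated traffic forecasters fuse a shared model with a local one, on the empirical ground that aggregation averages out bursts. We determine what federation can gain in the worst case when the benchmark is a linear filter. Each of $K$ clients observes a real series that starts from zero and has an unknown prediction-error filter. The residual matrix has squared operator norm at most $L$, so an oracle that knows the filters has total squared one-step error at most $KL$. The bounds $L$, $B$ and $\delta$ are known. Filter order, horizon and amplitude are unrestricted, and the series may grow exponentially. (i) For unrelated filters of $\ell_2$ norm at most $B$, the minimax error is exactly $(B^2+\sqrt{B^4-1})KL$, and it is attained without communication. (ii) For a common filter of norm at most $B$, a joint forecaster has regret $O(B^2L\log(K+B^2))$. This order in $K$ is optimal for each fixed $B\ge\sqrt2$. (iii) If the filters lie within distance $\delta$ of a common finite-order filter, the minimax error divided by $KL$ tends to the squared Mahler measure of that filter as $K\to\infty$ and $\delta\downarrow0$. The joint forecasters use cross-client statistics and carry no privacy guarantee.**

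***Index Terms*—Network traffic forecast, personalized federated learning, bursts, minimax regret, displacement structure.**

## I. Introduction

Traffic at a base station combines regular fluctuations with bursts that may far exceed everything observed before. Xue et al. [1] found that federated models miss these bursts, while a local trend smoother overreacts to them. Their P2FMS framework fuses the two forecasts and performs well on real data. Its theory concerns convergence of the training loss under interpolation and Polyak–Łojasiewicz assumptions. It leaves open how accurately bursts can be forecast, and how much other clients can help.

The usual tools are poorly suited to these questions. Standard regret bounds grow with the squared amplitude of the series, and statistical analyses typically assume stationarity. Both tend to charge for every lag, although daily and weekly periods require many lags.

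We compare a forecaster with an oracle that knows a good linear filter for each client. The oracle pays for the unpredictable onset of a burst, but not for its predictable growth. The *price* of a class of instances is the smallest achievable worst-case error, divided by the oracle's error budget. With $K$ clients and filter norm bound $B$, we obtain the following prices.

| Client filters | Forecasters allowed | Price |
|---|---|---|
| Unrelated | Joint or local | Exactly $B^2+\sqrt{B^4-1}$ |
| Identical | Local | Exactly $B^2+\sqrt{B^4-1}$ |
| Identical | Joint | $1+O(B^2\log(K+B^2)/K)$ |
| Within $\delta$ of a finite-order $A$ | Joint | Tends to $M(A)^2$ as $K\to\infty$, $\delta\downarrow0$ |

The Mahler measure $M(A)$ is the product of the growth factors of the explosive modes of $A$. For a burst that doubles in every slot, $B^2=5$. The local price is then about $9.9$, a large federation with identical filters has price near $1$, and any positive heterogeneity raises the price to at least $4$.

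The main contributions are the following.

- We solve the local problem exactly (Theorem 1). The answer does not depend on order, amplitude or stability, and the guarantee holds at every horizon.
- We introduce Leverage-Guided Fusion (LGF). For a common filter and fixed $B\ge\sqrt2$, it attains the minimax regret $\Theta(L\log K)$ (Theorem 2). Here $L$ bounds the squared *operator* norm of the residual matrix, so bursts that begin at different times on different clients are the favorable case.
- We find the exact limiting price of slight heterogeneity around a finite-order filter (Theorem 3). LGF attains it without knowing that filter. The price is $1$ exactly when the filter has no explosive mode.
- We show that pooled ridge regression of the correct order can have regret linear in $K$, even with identical filters (Proposition 2). This is a rigorous form of the averaging effect observed in [1].

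## II. Related Work

### A. Federated and Joint Forecasting

Federated traffic predictors [1], [2] are evaluated mainly by experiment. Montero-Manso and Hyndman [3] compare global and local forecasters through generalization bounds. Recent theory for federated autoregression [4], [5] gives estimation rates in stochastic models. For independent samples, Chen et al. [6] show that either federated averaging or local training is minimax rate-optimal, depending on the heterogeneity. Our shared-plus-personal ridge penalty is that of Evgeniou and Pontil [7].

### B. Online Linear Prediction

Classical bounds for individual sequences [8], [9] depend on the order and the amplitude. Ghai et al. [10] obtain sublinear regret for marginally stable systems with bounded adversarial noise. Marsden and Hazan [11] remove polynomial dependence on the hidden dimension under a spectral restriction. Pai and Zheng [12] obtain logarithmic regret from hints with bounded residuals, which they build from model knowledge or fixed polynomial filters. Ran-Milo et al. [13] study memory-efficient prediction of linear systems.

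These works seek regret that is sublinear in time for one system. We seek bounds that are uniform over order and stability, and sublinear in the number of clients. To our knowledge, the constant in Theorem 1 and the joint guarantees in Theorems 2 and 3 are new.

Several ingredients are borrowed:

- Hassibi and Kailath [14] bound the worst-case energy gain of recursive least squares for general regressors.
- The displacement identity behind Lemma 1 is classical in fast adaptive filtering [15], [16].
- Commuting a fitted filter with an oracle filter is a device of Juditsky and Nemirovski [17].
- Mixing a ridge forecast with a hint according to leverage appears in [12], [18]. Our new step is to refit the hint with the leverage matrix as its weight.
- The recursion in the lower bound of Theorem 1 is that of the SU(2) nonlinear Fourier transform [19].
- For one explosive series, the persistence of estimation error in forecasts and the growth of the Gram matrix are classical [20], [21]. They underlie the lower bound of Theorem 3.

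## III. Background and Problem

Client $k\in\{1,\dots,K\}$ observes real numbers $y^k_1,\dots,y^k_T$, with $y_t^k=0$ for $t\le0$. Let $y_t\in\mathbb R^K$ collect the observations of slot $t$. A *joint* forecaster outputs $\hat y_t$ from $y_1,\dots,y_{t-1}$, so all clients are forecast simultaneously. A *local* forecaster uses only the past of client $k$ to produce $\hat y^k_t$. The loss is

$$\mathcal L=\sum_{t=1}^T\|y_t-\hat y_t\|^2 .$$

We identify sequences with formal power series in $z$, so products denote convolutions. A *filter* is a real series $A=1+\sum_{j\ge1}A_jz^j$ with $\|A\|^2=1+\sum_{j\ge1}A_j^2<\infty$. It forecasts $y_t^k$ by $-\sum_{j\ge1}A_jy^k_{t-j}$ and leaves the residual $(Ay^k)_t$. Linear closeness and period predictors, damped-trend smoothers started at zero, and their fixed linear combinations all have this form.

An *instance* consists of the series and reference filters $A^1,\dots,A^K$. The filters are unknown and may be chosen in hindsight. Let $W$ be the $K\times T$ matrix with entries $w_t^k=(A^ky^k)_t$ and columns $w_t$. The *regret* is $\mathcal L-\|W\|_F^2$. Fix known constants $L>0$, $B>1$ and $\delta\in[0,1]$.

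*Assumption 1:* $\|W\|_{\rm op}^2\le L$.

*Assumption 2:* Some filter $A$ satisfies $\|A\|\le B$ and $\|A^k-A\|\le\delta$ for all $k$.

Assumption 1 gives each client residual energy at most $L$, so $\|W\|_F^2\le KL$. If the residuals of different clients occupy disjoint slots, the assumption says nothing more. If they are independent $N(0,\sigma^2)$ variables, it holds with high probability for $L$ of order $\sigma^2(T+K)$.

The *price* of a class is the infimum over forecasters of $\sup\mathcal L/(KL)$, where the supremum runs over all horizons and all instances in the class. Our forecasters are deterministic. Our lower bounds also hold for the expected loss of randomized forecasters.

Let $\int$ denote the average over the unit circle, and put

$$M(A)=\exp\int\ln|A|,\qquad \mathcal M_\delta(A)=\exp\int\ln\big(|A|^2+\sqrt\delta\big).$$

Jensen's inequality gives $\mathcal M_\delta(A)\le\|A\|^2+1$. By monotone convergence, $\mathcal M_\delta(A)\downarrow M(A)^2$ as $\delta\downarrow0$. For a polynomial $A=\prod_i(1-\alpha_iz)$, Jensen's formula gives $M(A)=\prod_i\max\{1,|\alpha_i|\}$.

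## IV. The LGF Framework

### A. Framework Overview

Like P2FMS, LGF has an extractor, a catcher and a combiner. The extractor gives all clients equal weight. The combiner selects directions in $\mathbb R^K$ where the extractor has high leverage, meaning that past data constrain its forecast weakly. The catcher refits the whole history with its weight concentrated on those directions. A direction may be a single client or a pattern across clients.

### B. Weighted Ridge Representation

Let $\theta=(a,d^1,\dots,d^K)$ consist of polynomials of degree at most $T$ with zero constant term. Define

$$(X_t\theta)_k=\big((a+d^k)y^k\big)_t,\qquad \theta^\top\Lambda\theta=\lambda\|a\|^2+\mu\sum_k\|d^k\|^2 .$$

The map $X_t$ depends only on the past. The value $\mu=\infty$ means that all $d^k$ are removed. For a $K\times K$ matrix $P\succ0$, let

$$\Phi_t(P)=\min_\theta\Big\{\theta^\top\Lambda\theta+\sum_{s\le t}(y_s-X_s\theta)^\top P(y_s-X_s\theta)\Big\},$$

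with minimizer $\hat\theta_t(P)$. The Gram matrix, forecast and leverage matrix are

$$G_t(P)=\Lambda+\sum_{s\le t}X_s^\top PX_s,\quad g_t(P)=X_t\hat\theta_{t-1}(P),\quad N_t(P)=X_tG_{t-1}(P)^{-1}X_t^\top .$$

We write $\Phi_t=\Phi_t(I)$, $g_t=g_t(I)$ and $R_t=I+N_t(I)$. Each client also has the local quantity

$$\rho_t^k=\min_{\text{filters }C}\Big\{\|C\|^2+\mu^{-1}\sum_{s<t}(Cy^k)_s^2\Big\}\ge1,$$

which is nondecreasing in $t$. Only lags below $t$ matter at slot $t$, so $T$ need not be known.

### C. Leverage-Guided Fusion

**Algorithm 1: LGF.** Set $\gamma=K^{-1/3}$ and $\mathcal V=\{0\}$. In each slot $t$, perform the following steps.

- Step 1. *Extractor:* Compute $g_t$, $R_t$ and $\rho^k_t$ with $(\lambda,\mu)=(L,L/\delta)$.
- Step 2. *Combiner:*
  - If $\delta=0$, set $Q_t=I-R_t^{-1}$.
  - If $\delta>0$, let $\kappa_t$ be the smallest integer power of $1+\gamma$ that is at least $(1+\gamma)\max_k\rho_t^k$. While some unit vector $v\perp\mathcal V$ has $v^\top R_tv>\kappa_t$, enlarge the subspace $\mathcal V$ by $v$. Let $Q_t$ be the orthogonal projection onto $\mathcal V$.
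- Step 3. *Catcher:* Set $P_t=Q_t+(\delta^2+1/K)I$. Compute $h_t=g'_t(P_t)$, where primes indicate the penalties $\lambda=\mu=L/B^2$.
- Step 4. *Fusion:* Output $\hat y_t=(I-Q_t)g_t+Q_th_t$.

## V. Further Analysis

### A. Theoretical Analysis

The first lemma uses only the fact that the regressors are shifts of the data.

*Lemma 1:* For all series and all penalties,

$$\operatorname{diag}(\rho_t^1,\dots,\rho_t^K)\preceq R_t\preceq R_{t+1},\qquad \det R_t\le\Big(1+\frac{\Phi_{t-1}}\lambda\Big)\prod_k\rho_t^k .$$

If $\mu=\infty$, then $\det R_t=1+\Phi_{t-1}/\lambda$.

Leverage is therefore controlled by the quality of the fit, however large the series becomes. The next lemma controls it in each direction.

*Lemma 2:* Under Assumptions 1 and 2, if $P\succ0$ and $P\succeq\delta^2I$, then

$$N_t(P)\preceq2(B^2-1)P^{-1}+(L/\lambda+L/\mu+2)I .$$

In particular, the extractor satisfies $R_t\preceq5B^2I$. Only the residuals before slot $t$ need to obey Assumption 1.

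*Lemma 3:* Let $\kappa=1$ if $\delta=0$, and $\kappa=\kappa_T$ otherwise. Under Assumptions 1 and 2, LGF satisfies

$$\mathcal L\le\kappa\big(\|W\|_F^2+B^2L+KL\delta\big)+13B^2L\big(\operatorname{tr}Q_T+2K\delta^2+2\big).$$

*Lemma 4:* Under Assumptions 1 and 2 with $\delta>0$, the extractor satisfies $\rho_t^k\le e^{3\sqrt\delta}\mathcal M_\delta(A)$.

The lemmas are proved in Appendix A. They lead to the main results, which are proved in Appendices B–D.

***Theorem 1 (local learning):*** Let $\Gamma(B)=B^2+\sqrt{B^4-1}$.

(a) Suppose that a single series has a filter of norm at most $B$ with residual energy at most $L$. The ridge forecast with $\mu=\infty$ and $\lambda=L/\sqrt{B^4-1}$ has loss at most $\Gamma(B)L$.

(b) For every $K$, the class defined by Assumption 1 and $\max_k\|A^k\|\le B$ has price exactly $\Gamma(B)$. If only local forecasters are allowed, the price remains $\Gamma(B)$ even when all filters coincide.

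(c) There is a local forecaster that knows only $B$ and has loss at most $4B^2\min_{\|A\|\le B}\sum_{t\le T}(Ay)_t^2$ on every series $y$.

***Theorem 2 (common filter):*** Let Assumptions 1 and 2 hold with $\delta=0$.

(a) At every horizon, LGF satisfies

$$\mathcal L-\|W\|_F^2\le B^2L\big(27+13\min\{K,\ln(K+B^2)\}\big).$$

(b) If $B^2\ge2$, every forecaster has, on some such instance, regret at least

$$L\max\Big\{B^2-1,\ \frac2{15}\ln\frac{K+2}2\Big\}.$$

For $B\ge\sqrt2$, the minimax regret is thus $\Theta(L\log K)$ when $B$ is fixed and $K\ge2$, and $\Theta(B^2L)$ when $K$ is fixed.

***Theorem 3 (personalized filters):*** Let $0<\delta\le1$.

(a) Under Assumptions 1 and 2, at every horizon, LGF satisfies

$$\mathcal L\le\mathcal M_\delta(A)\|W\|_F^2+C_BKL\big(\sqrt\delta+K^{-1/3}\ln(2K)\big),$$

where $C_B$ depends only on $B$.

(b) Fix a polynomial filter $A$ with $\|A\|\le B$. For every $K$, the class satisfying Assumptions 1 and 2 with this $A$ has price at least $M(A)^2$, even though the forecaster may know $A$.

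Consequently, the price in (b) tends to $M(A)^2$ as $K\to\infty$ and $\delta\downarrow0$, and LGF attains this limit without knowing $A$.

Polynomial trends and seasonal patterns correspond to roots on the unit circle, which do not increase $M(A)$. Only exponential growth leaves a limiting cost that federation cannot remove.

### B. Cost Analysis

At slot $t$, LGF solves two ridge problems with at most $(K+1)t$ unknowns, $K$ local ridge problems, and at most $K+1$ symmetric eigenproblems. In exact arithmetic, the cost is polynomial in $K$ and $t$. The whole history is stored.

### C. Privacy Analysis

The forecasters of Theorem 1 exchange nothing. LGF uses products of data from different clients, so it needs a trusted coordinator or secure computation. We claim no privacy guarantee for it. The lower bounds allow full data sharing, unless stated for local forecasters, and therefore apply to every federated protocol.

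For $\delta=0$, the extractor alone needs only sums over clients of local Gram matrices and moment vectors. It suffices when the residuals are unpredictable.

*Proposition 1:* Let all clients have the same fixed filter of norm at most $B$. Suppose that $(w_t)$ is a martingale difference sequence with conditional covariances at most $\sigma^2I$. With $f_t=y_t-w_t$,

$$\mathbb E\Big[\mathbf 1\{\|W\|_{\rm op}^2\le L\}\sum_{t\le T}\|g_t-f_t\|^2\Big]\le5B^2\big(B^2L+\sigma^2T\ln(K+B^2)\big).$$

The proof is in Appendix E.

## VI. Ablation Analysis

We report no experiments, but two ablations can be settled by proof. Theorem 1(b) shows that removing communication costs regret proportional to $KL$, even with a common filter. Pooling alone can fail to the same order.

*Proposition 2:* Let $K\ge2$, $B^2=5$ and $L=9$. There are series that satisfy Assumption 1 with the common filter $1-2z$ and have the following property. For every $\lambda>0$, pooled ridge regression on one lag has regret at least $(K-1)/4$ at all sufficiently large horizons.

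In the construction (Appendix E), $K-1$ clients each see a spike that dies out, and the last client then sees a sustained burst. The pooled fit underreacts until the energy of that burst is comparable to $K$. On the same series, LGF has regret $O(\log K)$.

## VII. Discussion

The benchmark is linear. Since the input series are arbitrary, the results also apply to the errors of any given nonlinear forecaster, such as the LSTM of [1]. The benchmark is then that forecaster corrected by a linear filter of its past errors. We do not analyze the training of a nonlinear extractor.

Two quantitative questions remain open. When $B$ and $K$ both grow, Theorem 2 leaves a gap between $B^2+\log K$ and $B^2\log(K+B^2)$. Theorem 3 determines the price as $\delta\downarrow0$, but not at a fixed positive $\delta$.

## VIII. Conclusion

Against linear filters of bounded norm, bursts of any amplitude can be forecast locally within an exactly determined constant factor of the oracle's budget. With a common filter, joint forecasting reduces this factor to $1+O(\log K/K)$ for fixed $B$. With slight heterogeneity around a finite-order filter, the limiting factor is the squared product of the explosive growth rates.

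## Appendix A: Proofs of the Lemmas

For $G,P\succ0$, completing the square and applying the Woodbury identity gives

$$\min_\theta\{\theta^\top G\theta+(v-X\theta)^\top P(v-X\theta)\}=v^\top(P^{-1}+XG^{-1}X^\top)^{-1}v. \tag{1}$$

The ridge objective at time $t-1$ equals $\Phi_{t-1}(P)$ plus the quadratic form of $G_{t-1}(P)$ at $\theta-\hat\theta_{t-1}(P)$. Hence, with $e=y_t-g_t(P)$,

$$\Phi_t(P)-\Phi_{t-1}(P)=e^\top\big(P^{-1}+N_t(P)\big)^{-1}e. \tag{2}$$

Under Assumption 2, the *reference parameter* $a=1-A$, $d^k=A-A^k$ has residuals $w_t$. For the extractor, this and Assumption 1 give

$$\Phi_t\le\|W\|_F^2+(B^2-1)L+KL\delta,\qquad 1+\Phi_t/L\le B^2+K(1+\delta). \tag{3}$$

*Proof of Lemma 1.* Stack $X_1,\dots,X_t$ into $\mathcal X_t$, and let $\Sigma_t=I+\mathcal X_t\Lambda^{-1}\mathcal X_t^\top$. By the Woodbury identity, $R_t$ is the Schur complement of $\Sigma_{t-1}$ in $\Sigma_t$. Thus $\det R_t=\det\Sigma_t/\det\Sigma_{t-1}$. Moreover, $v^\top R_tv$ is the minimum of the quadratic form of $\Sigma_t$ over vectors with last block $v$. In particular, this Schur complement is monotone in the matrix.

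Let $Z_s=[\,y_s/\sqrt\lambda,\ \operatorname{diag}(y_s)/\sqrt\mu\,]$, and stack $Z_1,\dots,Z_t$ into $\mathcal Z_t$. The $(s,u)$ block of $\Sigma_t-I$ is $\sum_{j\ge1}Z_{s-j}Z_{u-j}^\top$. Since $Z_s=0$ for $s\le0$,

$$\Sigma_{t+1}=\begin{pmatrix}I_K&0\\0&\Sigma_t+\mathcal Z_t\mathcal Z_t^\top\end{pmatrix}.$$

It follows that $R_{t+1}\succeq R_t$ and

$$\det R_{t+1}=\det\big(I+\mathcal Z_t^\top\Sigma_t^{-1}\mathcal Z_t\big).$$

By (1), the first diagonal entry of the last matrix is $1+\Phi_t/\lambda$. If $\mu=\infty$, the other columns of $\mathcal Z_t$ vanish, which proves the stated equality.

Otherwise, apply (1) to the column of client $k$, restricting $\theta$ to its component $d^k$. This shows that the corresponding diagonal entry is at most $\rho_{t+1}^k$. Hadamard's inequality gives the determinant bound. The case $t=1$ is immediate from $R_1=I$.

Finally, removing the shared component $a$ decreases $\Sigma_t$ to a matrix that decouples over clients. Each part is a one-client problem with the single penalty $\mu$. By the equality just proved, its Schur complement is $\rho_t^k$. Monotonicity gives the lower bound on $R_t$. ∎

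*Proof of Lemma 2.* Fix $v\in\mathbb R^K$ and $\theta$. Put $\phi_s=X_s\theta$ and $\omega^2=\sum_{s<t}\phi_s^\top P\phi_s$. Convolutions commute, so $A^k\phi^k=(a+d^k)w^k$. Taking the coefficient of $z^t$ gives

$$\begin{aligned}v^\top\phi_t={}&\sum_{j\ge1}a_jv^\top w_{t-j}+\sum_kv_k\sum_{j\ge1}d_j^kw^k_{t-j}\\&-\sum_{j\ge1}A_jv^\top\phi_{t-j}-\sum_kv_k\sum_{j\ge1}(A_j^k-A_j)\phi^k_{t-j}.\end{aligned}$$

By Cauchy–Schwarz, the four terms are bounded in absolute value by

$$\sqrt L\|v\|\|a\|,\quad \sqrt L\|v\|\Big(\sum_k\|d^k\|^2\Big)^{1/2},\quad \big((B^2-1)v^\top P^{-1}v\big)^{1/2}\omega,\quad \|v\|\omega .$$

The last bound uses $P\succeq\delta^2I$. Since $\theta^\top G_{t-1}(P)\theta=\lambda\|a\|^2+\mu\sum_k\|d^k\|^2+\omega^2$, a further application of Cauchy–Schwarz gives

$$\frac{(v^\top X_t\theta)^2}{\theta^\top G_{t-1}(P)\theta}\le\Big(\frac L\lambda+\frac L\mu+2\Big)\|v\|^2+2(B^2-1)v^\top P^{-1}v .$$

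The supremum of the left side over $\theta\neq0$ is $v^\top N_t(P)v$. For the extractor, we obtain $R_t\preceq(2B^2+3)I\preceq5B^2I$. ∎

*Proof of Lemma 3.* Both combiners satisfy

$$0\preceq Q_t\preceq Q_{t+1}\preceq I,\qquad I-Q_t\preceq\kappa R_t^{-1}.$$

For $\delta=0$, this follows from Lemma 1. For $\delta>0$, the subspaces are nested, and Step 2 ensures $\|(I-Q_t)R_t^{1/2}\|_{\rm op}^2\le\kappa_t\le\kappa$.

Convexity of the square, applied in an eigenbasis of $Q_t$, gives

$$\|y_t-\hat y_t\|^2\le\kappa\,(y_t-g_t)^\top R_t^{-1}(y_t-g_t)+(y_t-h_t)^\top P_t(y_t-h_t).$$

By (2), the first terms sum to $\kappa\Phi_T$, which is bounded by (3).

For the second terms, note that $\delta^2I\preceq P_t\preceq3I$. Lemma 2 gives

$$P_t^{-1}+N'_t(P_t)\preceq(2B^2-1)P_t^{-1}+(2B^2+2)I\preceq13B^2P_t^{-1}.$$

Set $P_0=P_1$. By (2), and because $\Phi'_{t-1}(P)$ is nondecreasing in $P$,

$$(y_t-h_t)^\top P_t(y_t-h_t)\le13B^2\big(\Phi'_t(P_t)-\Phi'_{t-1}(P_{t-1})\big).$$

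The sum telescopes to $13B^2\Phi'_T(P_T)$. Evaluating at the reference parameter,

$$\Phi'_T(P_T)\le\operatorname{tr}(P_TWW^\top)+\frac L{B^2}(B^2+K\delta^2)\le L\big(\operatorname{tr}Q_T+2K\delta^2+2\big).\qquad∎$$

*Proof of Lemma 4.* We use the existence of outer functions [22, Ch. 17]. Let $\psi\ge0$ be bounded on the unit circle with $\ln\psi$ integrable. Then there is a bounded analytic function $O$ on the disc with $|O|=\psi$ almost everywhere on the circle and $O(0)=\exp\int\ln\psi$. Its coefficients are real if $\psi$ is invariant under conjugation.

Let $m_k=\mathcal M_\delta(A^k)$, and choose $|O|^2=m_k/(|A^k|^2+\sqrt\delta)$. Then $O(0)=1$, so $C=OA^k$ is a filter with $\|C\|^2\le m_k$. Through slot $T$, its residual is $Ow^k$, which has energy at most $m_kL/\sqrt\delta$. Since $\mu=L/\delta$, we obtain $\rho_t^k\le m_k(1+\sqrt\delta)$.

With $D=A^k-A$,

$$\ln\frac{m_k}{\mathcal M_\delta(A)}\le\int\frac{2|A||D|+|D|^2}{|A|^2+\sqrt\delta}\le\delta^{3/4}+\delta^{3/2}\le2\sqrt\delta .$$

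The two estimates prove the lemma. ∎

## Appendix B: Proof of Theorem 1

Choose $\vartheta>0$ with $\cosh\vartheta=B^2$. Then $\Gamma(B)=e^\vartheta$, and the penalty in (a) is $\lambda=L/\sinh\vartheta$.

*Part (a).* Put $F_t=\lambda+\Phi_t$. By Lemma 1 and (2),

$$(y_t-g_t)^2=\frac{F_{t-1}}\lambda(F_t-F_{t-1})\le\frac{F_t^2-F_{t-1}^2}{2\lambda}. \tag{4}$$

Here $F_0=\lambda$ and $F_T\le\lambda B^2+L=\lambda e^\vartheta$. The loss is therefore at most $\lambda(e^{2\vartheta}-1)/2=Le^\vartheta$.

*Part (b).* The upper bound follows by applying (a) to each client. For the lower bound, we first construct one random series.

Fix $n$, let $\eta=\sqrt{\vartheta/n}$, and draw independent uniform signs $\sigma_1,\dots,\sigma_n$. Write $p^*(z)=p(1/z)$. Starting from $p_0=1$ and $q_0=0$, define

$$p_i=p_{i-1}-\sigma_i\eta z^{3^i}q_{i-1}^*,\qquad q_i=q_{i-1}+\sigma_i\eta z^{3^i}p_{i-1}^* .$$

By induction, these are polynomials of degree at most $3^i$, with $p_i(0)=1$ and $q_i(0)=0$. On expanding, the cross terms cancel and

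$$p_ip_i^*+q_iq_i^*=(1+\eta^2)^i. \tag{5}$$

The terms added at step $i$ have exponents at least $2\cdot3^{i-1}$, so they do not overlap the earlier terms. Hence $\|p_i\|^2\pm\|q_i\|^2=(1\pm\eta^2)^i$. Thus $\|p_n\|^2$ and $\|q_n\|^2$ are the even and odd parts of the binomial expansion of $(1+\vartheta/n)^n$, and

$$\|p_n\|^2\le\cosh\vartheta,\qquad\|q_n\|^2\le\sinh\vartheta .$$

The series $y=\sqrt\lambda\,q_n/p_n$ therefore has the filter $p_n$, of norm at most $B$, with residual energy at most $L$. By (5),

$$\frac{q_i}{p_i}-\frac{q_{i-1}}{p_{i-1}}=\frac{\sigma_i\eta(1+\eta^2)^{i-1}z^{3^i}}{p_ip_{i-1}}.$$

So the observations before slot $3^i$ depend only on $\sigma_1,\dots,\sigma_{i-1}$. The observation at that slot is a function of these signs plus $\sigma_i\sqrt\lambda\,\eta(1+\eta^2)^{i-1}$. Every forecaster has expected loss at least

$$\lambda\eta^2\sum_{i=0}^{n-1}(1+\eta^2)^{2i}=\lambda\frac{(1+\eta^2)^{2n}-1}{2+\eta^2}\longrightarrow Le^\vartheta\qquad(n\to\infty).$$

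For $K$ clients, we *stagger* the construction. Take independent copies, delay copy $k$ by $(k-1)3^n$ slots, and continue each series with zero residual until $T=K3^n$. The rows of $W$ have disjoint supports, so Assumption 1 holds. By independence, the lower bound applies to each client, even for a joint forecaster.

For local forecasters, we may use the same signs in every copy, which makes the filters identical.

*Part (c).* Forecast zero up to and including the first slot $t_0$ with $y_{t_0}\ne0$. For $t\ge t_0$, regard $F_t$ as a function of $\lambda$. The ratio $F_t(\lambda)/\lambda$ decreases continuously and strictly from $\infty$ to $1$. Let $\lambda_t$ solve $F_t(\lambda_t)=2B^2\lambda_t$, and use this penalty at slot $t+1$.

Since $F_t(\lambda)$ is nondecreasing in $t$, so is $\lambda_t$. Since $F_t(\lambda)$ is also nondecreasing in $\lambda$, the equality in (4) gives

$$(y_{t+1}-\hat y_{t+1})^2\le2B^2\big(F_{t+1}(\lambda_{t+1})-F_t(\lambda_t)\big).$$

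Also $y_{t_0}^2\le F_{t_0}(\lambda_{t_0})$, so the loss is at most $2B^2F_T(\lambda_T)$. For any filter with $\|A\|\le B$,

$$F_T(\lambda_T)\le\lambda_TB^2+\sum_{t\le T}(Ay)_t^2=\tfrac12F_T(\lambda_T)+\sum_{t\le T}(Ay)_t^2 .$$

Rearranging proves (c). ∎

## Appendix C: Proof of Theorem 2

*Part (a).* The inequality $1-1/x\le\ln x$, Lemma 1 and (3) give

$$\operatorname{tr}Q_T\le\ln\det R_T\le\ln(K+B^2).$$

Also $\operatorname{tr}Q_T\le K$. Substitute these bounds into Lemma 3.

*Part (b).* For the first bound, take $T=2$ and let only one client be nonzero. Set $y_1=\pm\sqrt L$ and $y_2=\pm\sqrt{B^2-1}\,y_1$, with independent uniform signs. A filter of norm $B$ has residual energy $L$, while every forecaster has expected loss at least $B^2L$.

For the second bound, take $T=2K$ and $A=1-\alpha z^K$, with $\alpha$ uniform on $[-1,1]$. Given $\alpha$, draw independent signs $\xi_k$ with mean $\alpha$. Independently draw uniform signs $\sigma_k$. With $c=\sqrt{L/5}$, set

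$$y_k^k=c\sigma_k,\qquad y^k_{K+k}=c\sigma_k\xi_k,$$

and let all other observations vanish. The only residuals of client $k$ are $c\sigma_k$ and $c\sigma_k(\xi_k-\alpha)$. The rows of $W$ have disjoint supports and energy at most $L$, so Assumption 1 holds.

The expected regret at slot $k$ is nonnegative. At slot $K+k$, it is at least

$$c^2\,\mathbb E\operatorname{Var}(\alpha\mid\xi_1,\dots,\xi_{k-1})=\frac{2c^2}{3(k+1)},$$

by the variance formula for the beta posterior. Summing over $k$ gives at least $\frac{2L}{15}\ln\frac{K+2}2$. ∎

## Appendix D: Proof of Theorem 3

*Part (a).* We count the vectors added to $\mathcal V$. Fix a value $\kappa$ taken by the sequence $(\kappa_t)$. Let $t\le T$ be the last slot with this value, and let $n$ be the number of vectors added while it was in force.

Put $D=\operatorname{diag}(\rho_t^1,\dots,\rho_t^K)$ and $S=D^{-1/2}R_tD^{-1/2}$. Step 2, Lemmas 1 and 2, and (3) give

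$$I\preceq D\preceq\frac\kappa{1+\gamma}I,\qquad I\preceq S\preceq5B^2I,\qquad\det S\le B^2+2K .$$

The $n$ vectors are orthonormal. By monotonicity of $R_t$, each still satisfies $v^\top R_tv>\kappa$. Since $R_t-D\succeq0$,

$$n\frac{\kappa\gamma}{1+\gamma}\le\operatorname{tr}(R_t-D)\le\frac\kappa{1+\gamma}\operatorname{tr}(S-I).$$

The inequality $x-1\le x\ln x$ gives $\operatorname{tr}(S-I)\le5B^2\ln(B^2+2K)$. Hence $n\le5B^2\gamma^{-1}\ln(B^2+2K)$.

Because $1\le\rho_t^k\le5B^2$ and $\ln(1+\gamma)\ge\gamma/2$, the sequence $(\kappa_t)$ takes at most $4\gamma^{-1}\ln(5B^2)$ values. Therefore

$$\operatorname{tr}Q_T\le20B^2\ln(5B^2)\,K^{2/3}\ln(B^2+2K).$$

Lemma 4 and $\mathcal M_\delta(A)\le B^2+1$ give

$$\kappa_T\le(1+\gamma)^2e^{3\sqrt\delta}\mathcal M_\delta(A)\le\mathcal M_\delta(A)+O\big(B^2(\gamma+\sqrt\delta)\big).$$

Insert both estimates into Lemma 3 and use $\|W\|_F^2\le KL$.

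*Part (b).* It suffices to construct one random series with finitely supported residual. Independent copies can then be staggered as in Appendix B. If $M(A)=1$, use the filter $A$ and the residual $\pm\sqrt L\,z$.

Otherwise, write $M=M(A)$ and $A=U\tilde A$, where $U=\prod_{|\alpha_i|>1}(1-\alpha_iz)$ is real and has degree $m\ge1$. Fix $E,\epsilon>0$ with $\epsilon^2+E^2/M^2<L$. For a uniform sign $\sigma$ and a large $n$, let $u_1,\dots,u_n$ be the coefficients of $z,\dots,z^n$ in

$$(\epsilon z+\sigma Ez^n)/U .$$

For $2\le t\le n$, the vector $x_t=(u_{t-1},\dots,u_{t-m})^\top$ equals $H^{t-2}x_2$. Here $H$ is the companion matrix of the recurrence defined by $U$. Its eigenvalues lie outside the unit circle, and $|\det H|=M$. The vectors $x_2,\dots,x_{m+1}$ form a triangular basis with diagonal entries $\epsilon$. Hence

$$\Omega_n:=\sum_{t=2}^nx_tx_t^\top=H^{n-2}J_n(H^\top)^{n-2},\qquad J_n=\sum_{i=0}^{n-2}H^{-i}x_2x_2^\top(H^\top)^{-i},$$

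and $J_n$ converges to a positive definite matrix. It follows that $\det\Omega_{n-1}/\det\Omega_n\to M^{-2}$ and $\lambda_{\min}(\Omega_n)\to\infty$.

Let $\beta=\sigma E\,\Omega_n^{-1}x_n$ and $U'=U-\sum_{j=1}^m\beta_jz^j$. The residual $(U'u)_t$ equals $\epsilon$ at $t=1$, and equals $\sigma E\mathbf 1\{t=n\}-\beta^\top x_t$ for $2\le t\le n$. Its energy is

$$\epsilon^2+E^2(1-x_n^\top\Omega_n^{-1}x_n)=\epsilon^2+E^2\frac{\det\Omega_{n-1}}{\det\Omega_n},$$

which is below $L$ for large $n$. Also $\|\beta\|^2\le E^2/\lambda_{\min}(\Omega_n)\to0$.

Continue $u$ after slot $n$ with zero residual under $U'$, and set $y=u/\tilde A$. The filter $U'\tilde A$ leaves the same residual on $y$, and it lies within $\delta$ of $A$ for large $n$. The two signs give identical observations before slot $n$, and observations that differ by $2E$ at slot $n$. Every forecaster therefore has expected loss at least $E^2$. Let $\epsilon\downarrow0$ and $E^2\uparrow M^2L$. ∎

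## Appendix E: Proofs of the Propositions

*Proof of Proposition 1.* Let $\tau$ be the first slot at which the residuals so far violate Assumption 1, or $T$ if there is none. The event $\{t\le\tau\}$ is determined before slot $t$. On this event, Lemmas 1 and 2 give $R_t\preceq5B^2I$ and $\operatorname{tr}(I-R_t^{-1})\le\ln(K+B^2)$.

Put $u_t=f_t-g_t$. Summing (2) and using $\Phi_\tau\le B^2L+\sum_{t\le\tau}\|w_t\|^2$ gives

$$\sum_{t\le\tau}u_t^\top R_t^{-1}u_t\le B^2L+\sum_{t\le\tau}w_t^\top(I-R_t^{-1})w_t-2\sum_{t\le\tau}u_t^\top R_t^{-1}w_t .$$

For each fixed $T$, the vectors $\mathbf 1\{t\le\tau\}R_t^{-1}u_t$ are predictable and bounded, so the last sum has mean zero. The middle sum has mean at most $\sigma^2T\ln(K+B^2)$. Finally, $\|u_t\|^2\le5B^2u_t^\top R_t^{-1}u_t$ for $t\le\tau$, and $\tau=T$ whenever Assumption 1 holds. ∎

*Proof of Proposition 2.* For $k<K$, let $y^k_k=1$ be the only nonzero observation of client $k$. Let $y^K_{K+1+s}=2^s$ for $s\ge0$, with zeros before. For $A=1-2z$ and $T>K$, we have $\|W\|_{\rm op}\le3$ and $\|W\|_F^2=5K-4$.

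Put $\nu=\lambda+K-1$. During the burst, the one-lag ridge objective is $K+\nu a^2+S(2-a)^2$, where $S$ is the sum of the squared burst regressors used so far. As $T\to\infty$, its minimum tends to $K+4\nu\ge\|W\|_F^2$.

Identity (2) also holds for this parametrization. It shows that the loss is at least this minimum plus $e^2\ell/(1+\ell)$, where $e$ and $\ell$ are the error and leverage at any one burst slot.

Choose the slot whose regressor $x=2^s$ satisfies $\nu\le x^2<4\nu$. Before that slot, $S=(x^2-1)/3$, so

$$\ell=\frac{x^2}{S+\nu}\ge\frac34,\qquad e=\frac{2\nu x}{S+\nu}\ge\frac{6x}7 .$$

Thus $e^2\ell/(1+\ell)\ge108\nu/343>(K-1)/4$. ∎

## References

[1] J. Xue et al., "Burst-sensitive traffic forecast via multi-property personalized fusion in federated learning," *IEEE Trans. Mobile Comput.*, 2025, doi:10.1109/TMC.2025.3538871.

[2] C. Zhang, S. Dang, B. Shihada, and M.-S. Alouini, "Dual attention-based federated learning for wireless traffic prediction," in *Proc. IEEE INFOCOM*, 2021.

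[3] P. Montero-Manso and R. J. Hyndman, "Principles and algorithms for forecasting groups of time series: Locality and globality," *Int. J. Forecasting*, vol. 37, 2021.

[4] K. Chen and Q. Zhu, "Private federated learning for high-dimensional time series," 2026, *arXiv:2604.07135*.

[5] Z. Fan, X. Zhang, G. Li, and D. Wang, "Personalized federated vector autoregression with personalization diversity," 2026, *arXiv:2610.04474*.

[6] S. Chen, Q. Zheng, Q. Long, and W. J. Su, "Minimax estimation for personalized federated learning: An alternative between FedAvg and local training?" *J. Mach. Learn. Res.*, vol. 24, 2023.

[7] T. Evgeniou and M. Pontil, "Regularized multi-task learning," in *Proc. ACM SIGKDD*, 2004.

[8] A. C. Singer and M. Feder, "Universal linear prediction by model order weighting," *IEEE Trans. Signal Process.*, vol. 47, 1999.

[9] V. Vovk, "Competitive on-line statistics," *Int. Statist. Rev.*, vol. 69, 2001.

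[10] U. Ghai, H. Lee, K. Singh, C. Zhang, and Y. Zhang, "No-regret prediction in marginally stable systems," in *Proc. COLT*, 2020.

[11] A. Marsden and E. Hazan, "Universal sequence preconditioning," 2025, *arXiv:2502.06545*.

[12] C.-F. Pai and Y. Zheng, "Online nonstochastic prediction: Logarithmic regret via predictive online least squares," 2026, *arXiv:2605.04364*.

[13] Y. Ran-Milo, A. Assos, and E. Hazan, "A memory efficient unified algorithm for online learning of linear dynamical systems," 2026, *arXiv:2607.02050*.

[14] B. Hassibi and T. Kailath, "$H^\infty$ bounds for the recursive-least-squares algorithm," in *Proc. IEEE Conf. Decis. Control*, 1994.

[15] T. Kailath, S.-Y. Kung, and M. Morf, "Displacement ranks of matrices and linear equations," *J. Math. Anal. Appl.*, vol. 68, 1979.

[16] J. M. Cioffi and T. Kailath, "Fast, recursive-least-squares transversal filters for adaptive filtering," *IEEE Trans. Acoust., Speech, Signal Process.*, vol. 32, 1984.

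[17] A. Juditsky and A. Nemirovski, "Nonparametric denoising of signals with unknown local structure, I: Oracle inequalities," *Appl. Comput. Harmon. Anal.*, vol. 27, 2009.

[18] A. Jacobsen and A. Cutkosky, "Online linear regression in dynamic environments via discounting," in *Proc. ICML*, 2024.

[19] M. Alexis, G. Mnatsakanyan, and C. Thiele, "Quantum signal processing and nonlinear Fourier analysis," *Rev. Mat. Complut.*, vol. 37, 2024.

[20] W. A. Fuller and D. P. Hasza, "Properties of predictors for autoregressive time series," *J. Amer. Statist. Assoc.*, vol. 76, 1981.

[21] T. L. Lai and C. Z. Wei, "Asymptotic properties of general autoregressive models and strong consistency of least-squares estimates of their parameters," *J. Multivariate Anal.*, vol. 13, 1983.

[22] W. Rudin, *Real and Complex Analysis*, 3rd ed. New York, NY, USA: McGraw-Hill, 1987.
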